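# Stable Maximum Coverage by Disks and Balls: Tight Tradeoffs Between Sensitivity and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Spaeh, Varma and Yoshida select $k$ of $m$ sets with sensitivity $s$, approximation factor $1-1/e$ and additive error $O(k^2\log k\log(m/k)/s)$. We determine how far the error can be reduced, at factors close to 1, in their facility-location setting, where the sets are fixed disks and the elements are points. Let $c$ and $C$ be suitable absolute constants, and let $k\ge C$ and $m\ge Ck$.

With factor 1, the optimal additive error is $\Theta(k^{3/2}\log m/s)$ for $k^2\le m\le 2^{\sqrt k}$ and $s\le ck$. With factor $1-\varepsilon$, it is $k\min\{\sqrt k,1/\varepsilon\}/s$ up to factors polylogarithmic in $m$, for $\varepsilon\le c$ and $s\le c\min\{k,\varepsilon^{-2}\}$. These savings disappear in three dimensions: for $s\le ck$, unit balls force error $\Omega(k^2/s)$ even with factor $1-c$.

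The lower bounds are unconditional and use only unit radii. The matching algorithms allow arbitrary radii but do not run in polynomial time.

## 1 Introduction

A planner who opens $k$ facilities wants to cover many demand points, and does not want to relocate many facilities when one point changes. Haris et al. [2026] formalize this as stable maximum coverage. Their algorithm changes at most $s$ selected sets in expectation when one element is edited. It pays for this twice, with a factor $1-1/e$ and with an additive error of order $k^2/s$ up to logarithms. They prove no lower bound, and they leave open whether the tradeoff seen in their experiments can be improved.

One of those experiments covers points in the plane by disks of equal radius. The usual justification for the factor $1-1/e$ does not apply there, since disks admit an approximation scheme [Chaplick et al., 2018]. We ask what stability must cost on such instances when the factor is close to 1.

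**Our Results** The table gives the additive error up to constant factors. The lower bounds assume $k\ge C$, $m\ge Ck$, $\varepsilon\le c$ and $s\le ck$. The one in the second row also assumes $s\le c/\varepsilon^2$.

| Sets | Factor | Lower bound | Upper bound |
|---|---|---|---|
| Intervals | $1$ | $k/s$ | $k\log^2k\log m/s$ |
| Disks | $1-\varepsilon$ | $k\min\{\sqrt k,1/\varepsilon\}/s$ | $k\log^4k\log m/(\varepsilon s)$ |
| Disks | $1$ | $k^{3/2}\min\{\log(m/k),\sqrt k\}/s$ | $k^{3/2}\log m/s$ |
| Balls in $\mathbb R^3$ | $1-\varepsilon$ | $k^2/s$ | $k^2\log(m/k)/s$ |

At factor 1 and for $m$ polynomial in $k$, the optimal exponent of $k$ is therefore $1$, $3/2$ and $2$ in dimensions one, two and three. In the plane, both parts of the guarantee of Haris et al. can be improved together, to factor $1-\varepsilon$ and error nearly $k/(\varepsilon s)$. The second row shows that, in the stated range, only logarithmic factors remain to be gained.

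**Our Techniques** The planar lower bound arranges the disks into about $\sqrt k$ closed rings, every two of which cross. Covering the points along a ring forces its disks to carry a common label, and the crossings force the labels to form a word of an expander code. Changing one message bit then changes $\Omega(k)$ disks. A stable algorithm must therefore ignore about $k/s$ records for each of about $\sqrt k\log(m/k)$ message bits.

The algorithm shows that no layout is worse. An optimal solution has a balanced separator described by $O(\sqrt k\log m)$ bits, and these bits can be sampled stably at a cost of $O(k/s)$ records each.

### 1.1 Related work and positioning

**Sensitivity lower bounds.** Sensitivity of graph algorithms was studied by Varma and Yoshida [2019], and Fleming and Yoshida [2024] proved polynomial lower bounds for approximation algorithms. The closest work is by Yoshida and Zhang [2026], who derive linear lower bounds from locally testable codes. Their coverage theorem gives sensitivity $\Omega(k)$ for factor $1-\varepsilon$ on general set systems, and is stated for $k<1/(2\varepsilon)$. They identify planarity as an obstacle for their method.

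Our Lemma 1 follows their plan of decoding a random message from the output, but needs only expander codes. For general set systems, a $k^2/s$ bound is close to what their Max E3SAT theorem yields after duplicating records. The point of our three-dimensional bound is that unit balls suffice.

**Stable coverage.** Constant-stretch correlated sampling [Cesari and Colomboni, 2026] bears on the factor $\log k$ in the bound of Haris et al., not on the power of $k$. De Berg and Sadhukhan [2024] maintain a $(1-\varepsilon)$-approximation by freely placed unit disks with $O(\varepsilon^{-3})$ changes per update. Their algorithm remembers its previous solution, whereas here the output depends only on the instance and the seed.

**Codes and geometry.** Bravyi et al. [2010] bound the parameters of codes with local checks in the plane. Baspin [2023] and Lin et al. [2023] build local codes by stretching good codes along wires, and our rings use this idea. Clustering of approximate codewords is known; see Anshu et al. [2023]. Encoding inequalities by slightly displaced disks comes from grid-tiling reductions [Marx, 2007; Marx and Sidiropoulos, 2014]. Chan and Grant [2014] used unit balls in $\mathbb R^3$ to prove APX-hardness of covering.

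**Separators and sampling.** Our algorithm uses Voronoi separators [Marx and Pilipczuk, 2015] and their cheaper approximate versions [Adamaszek and Wiese, 2013; Pilipczuk et al., 2018]. It samples them by the exponential mechanism [McSherry and Talwar, 2007], coupled through exponential clocks [Buchbinder et al., 2013]. Kumabe and Yoshida [2022] used recursive sampling of this kind for average sensitivity.

## 2 Problem Setup

A *layout* is a list $F_1,\dots,F_m$ of closed balls in $\mathbb R^d$, with $m\ge2$. The layout and the budget $k\le m$ are known in advance. An *instance* $I$ is a finite multiset of points, called *records*. Let $f_I(S)$ count the records in $\bigcup_{i\in S}F_i$, and let $\mathrm{OPT}(I,r)=\max_{|S|\le r}f_I(S)$.

**Definition 1.** Two instances are *adjacent* if they differ by inserting, deleting or moving one record. An algorithm $\mathcal A(I;\omega)$ with seed $\omega$ outputs exactly $k$ indices. It is *$s$-stable* if, for all adjacent $I,I'$,
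$$\mathbb E_\omega|\mathcal A(I;\omega)\triangle\mathcal A(I';\omega)|\le s.$$
It has *factor $\rho$ and error $E$* if, for all $I$,
$$\mathbb E_\omega f_I(\mathcal A(I;\omega))\ge\rho\,\mathrm{OPT}(I,k)-E.$$

This is the model of Haris et al., restricted to the incidence patterns that the layout realizes. The *optimal error* is the least error achievable on the worst layout.

Our algorithms read only the incidence patterns of the records. Our lower bounds only move records, so they hold with a fixed universe, and they allow the algorithm to read coordinates. They also hold if the common seed is replaced by an arbitrary coupling of the two outputs.

## 3 Main Results

**Theorem 1 (Lower bounds).** *There are absolute constants $c,C>0$ with the following property. Let $k\ge C$ and $m\ge Ck$. In each case below, there is a layout of $m$ unit balls in $\mathbb R^d$ on which every $s$-stable algorithm with factor $1-\varepsilon$ has the stated error.*

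1. *If $d=2$, $\varepsilon=0$ and $0<s\le ck$, then $E\ge c\,k^{3/2}\min\{\log(m/k),\sqrt k\}/s$.*
2. *If $d=2$, $0<\varepsilon\le c$ and $0<s\le c\min\{k,\varepsilon^{-2}\}$, then $E\ge c\,k\min\{\sqrt k,1/\varepsilon\}/s$.*
3. *If $d=3$, $0\le\varepsilon\le c$ and $0<s\le ck$, then $E\ge c\,k^2/s$.*

**Theorem 2 (Upper bounds).** *For every layout of $m$ balls with arbitrary radii, every $k\le m$ and every $s>0$, there are $s$-stable algorithms with the following guarantees.*

1. *For $d=2$: factor $1$ and error $O(k^{3/2}\log m/s)$.*
2. *For $d=2$ and $0<\varepsilon<1$: factor $1-\varepsilon$ and error $O(k\log^4(2k)\log m/(\varepsilon s))$.*
3. *For every $d$: factor $1$ and error $O(k^2\log(em/k)/s)$.*

Part 3 is the standard exponential mechanism and is included for comparison. The first parts of the two theorems give the following bound directly.

**Corollary 1.** *For large $k$, $k^2\le m\le2^{\sqrt k}$ and $0<s\le ck$, the optimal error for disks at factor 1 is $\Theta(k^{3/2}\log m/s)$.*

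The second parts determine, up to logarithms, the sensitivity needed to have no additive error.

**Corollary 2.** *For every layout of disks and $0<\varepsilon<1$, factor $1-\varepsilon$ and error $0$ can be achieved with sensitivity $O(\min\{k,\varepsilon^{-2}\log^4(2k)\log m\})$. For $k\ge C$, $m\ge Ck$ and $\varepsilon\le c$, some layout of unit disks requires sensitivity $\Omega(\min\{k,\varepsilon^{-2}\})$.*

**Proof Strategy** Section 4 shows that any layout which encodes an expander code is hard for stable algorithms. Section 5 builds two such layouts, and Section 6 sets their parameters. Section 7 proves Theorem 2. Corollary 2 and the bounds for intervals are proved in the appendices.

## 4 Stage 1: From Expander Codes to Sensitivity

We use the following consequence of the expansion of random biregular graphs.

**Fact 1** (see Sipser and Spielman [1996])**.** *There are constants $D\ge2$ and $\alpha\in(0,1)$ such that, for every large even $N$, there is a 0/1 matrix $H$ with $N/2$ rows and $N$ columns with these properties. Each row and column has at most $D$ ones. For each set $T$ of at most $\alpha N$ columns, at least $|T|$ rows have exactly one 1 in $T$.*

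Let $\Sigma=\mathbb F_2^h$. For a word $y$ over $\Sigma$, let $|y|$ count its nonzero symbols. Fact 1 gives
$$|Hy|\ge|y|\qquad\text{for all }y\in\Sigma^N\text{ with }|y|\le\alpha N. \tag{1}$$
Since $H$ has rank at most $N/2$, there is a set $J$ of $N/2$ coordinates such that every *message* $b\in\Sigma^J$ extends to a *codeword* $x$, meaning $Hx=0$.

A *partial word* is an element $x$ of $(\Sigma\cup\{\bot\})^N$. A row of $H$ is *violated* if its symbols are all defined and have nonzero sum. A bit $(j,\ell)\in J\times[h]$ is *wrong* if $x_j\ne\bot$ and $x_{j,\ell}\ne b_{j,\ell}$. Define
$$\operatorname{def}(x,b)=D\cdot\#\{j:x_j=\bot\}+\#\{\text{violated rows}\}+\tfrac1h\#\{\text{wrong bits}\}.$$

**Definition 2.** A *gadget with parameters $(G,h,\tau,\kappa)$* consists of a layout, an instance $I_b$ for each tuple of messages $b=(b^1,\dots,b^G)$, and partial words $x^1(S),\dots,x^G(S)$ for each $k$-set $S$. They must satisfy the following conditions.

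- **(G1)** Some $k$-set covers all of $I_b$. Flipping one bit of $b$ moves $\tau$ records.
- **(G2)** If $S$ leaves $u$ records of $I_b$ uncovered, then $\sum_g\operatorname{def}(x^g(S),b^g)\le4Du/(h\tau)$.
- **(G3)** If $x^g(S)$ and $x^g(S')$ are both defined and different at $r$ positions, then $|S\triangle S'|\ge\kappa r$.

Set $\beta=\min\{\alpha/4,1/48\}$ and $\gamma=\beta/(32D)$.

**Lemma 1.** *If $s\tau<\alpha\kappa N/4$, then every $s$-stable algorithm leaves more than $\gamma GNh\tau$ records uncovered in expectation on some $I_b$.*

*Proof.* Let $\mathcal W=\{y\in\Sigma^N:|Hy|\le\beta N\}$. By (1), two words of $\mathcal W$ at distance at most $\alpha N$ are at distance at most $2\beta N$. Since $4\beta\le\alpha$, being at distance at most $\alpha N$ is an equivalence relation on $\mathcal W$. Fix a representative of each class, and write $\operatorname{rep}(y)$ for the representative of $y$.

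Suppose the conclusion fails. Choose $b$, $g\in[G]$ and $(j,\ell)\in J\times[h]$ independently and uniformly. Let $S$ be the output on $I_b$ and let $x=x^g(S)$. Obtain $\bar x$ from $x$ by replacing $\bot$ with 0. By (G2),
$$\mathbb E\operatorname{def}(x,b^g)\le4D\gamma N=\beta N/8.$$
Hence $\operatorname{def}(x,b^g)\le\beta N$ with probability at least $7/8$.

In that event $\bar x\in\mathcal W$, because $|H\bar x|\le\operatorname{def}(x,b^g)$. Moreover, $\bar x$ disagrees with $b^g$ on at most $\beta Nh$ message bits. So $\operatorname{rep}(\bar x)$ disagrees with $b^g$ on at most $3\beta Nh$ of the $Nh/2$ message bits, a fraction of at most $1/8$.

Call the run *successful* if $\operatorname{def}(x,b^g)\le\beta N$ and $\operatorname{rep}(\bar x)_{j,\ell}=b^g_{j,\ell}$. We have shown that this has probability at least $3/4$.

Let $b'$ be $b$ with bit $(g,j,\ell)$ flipped, and define $S'$, $x'$ and $\bar x'$ from the run on $I_{b'}$. The tuples $(b',g,j,\ell)$ and $(b,g,j,\ell)$ have the same distribution. Under any coupling, both runs are therefore successful with probability at least $1/2$.

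When both succeed, $\operatorname{rep}(\bar x)\ne\operatorname{rep}(\bar x')$, so $|\bar x-\bar x'|>\alpha N$. Each of $x,x'$ has at most $\beta N$ undefined positions. Thus they are both defined and different at $\alpha N/2$ positions or more, and (G3) gives
$$\mathbb E|S\triangle S'|\ge\alpha\kappa N/4.$$
But (G1) and the triangle inequality bound this expectation by $s\tau$, a contradiction. ∎

## 5 Stage 2: Realizing the Code Geometrically

Both constructions group balls into *sites*. Each site has an *anchor*, a point that lies in all balls of that site and in no other ball. Every anchor carries $h\tau$ records. We bring the number of sites up to exactly $k$ by adding isolated one-ball sites. We bring the number of balls up to $m$ by adding remote balls that contain no records.

A site is *regular* for a $k$-set $S$ if $S$ contains exactly one of its balls. If $S$ misses $n_0$ sites entirely, then at most $n_0$ sites contain two or more balls of $S$. So at most $2n_0$ sites are irregular.

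### 5.1 Unit disks

**Lemma 2.** *Let $N$ be large and even, let $1\le h\le6N$ and $\tau\ge1$ be integers, and let $q=2^{Dh}$. Suppose $k\ge18N^2$ and $m\ge q^2k$. Then there is a gadget of $m$ unit disks with $G=\lfloor k/(18N^2)\rfloor$ and $\kappa=12N$, in which every instance has at most $2qkh\tau$ records.*

*Proof.* We describe one block. The gadget consists of $G$ blocks placed far apart, one for each message.

*Rings.* Let $w=3N/2$. For $0\le v<w$, *ring* $v$ is the cycle of lattice points on the boundary of $[2v,2v+2w]^2$, oriented counterclockwise. It has $8w=12N$ points.

The sides of different rings lie on different lines. Rings $v<v'$ meet exactly at $(2v+2w,2v')$ and $(2v',2v+2w)$, where they cross at right angles. Thus no edge is shared, each point lies on at most two rings, and each corner lies on only one.

The points of the rings are the sites, so a block has at most $8w^2=18N^2$ sites. Each ring has $6N$ *odd sites*, those with an odd coordinate. An odd site is neither a corner nor a crossing.

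*Labels.* Associate $N$ rings with the coordinates of the code and the other $N/2$ with the rows of $H$. A *label* of a coordinate ring is an element of $\Sigma$. A label of a row ring is an assignment, with sum zero, to the coordinates in that row. Number the labels of each ring by distinct integers in $[q]$.

For each $j\in J$, designate $h$ odd sites of ring $j$ as its *ports* $(j,1),\dots,(j,h)$. At each port fix a unit vector $\mathbf n$ normal to the ring.

A *state* of a site assigns a label to each ring through it. Where a row ring crosses the ring of one of its coordinates, we require the two labels to agree on that coordinate. A site has at most $q^2$ states.

*Disks.* Let $\eta=1/(10q^2)$. For each state of each site $p$, place a unit disk with center $2p+\eta\mathbf z$, where $\mathbf z\in\mathbb Z^2$ is the sum of the following terms.

- A ring with label number $a$ that passes straight through $p$ in direction $e$ contributes $ae$.
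- A ring with label number $a$ that turns at $p$ from direction $e$ to $e'$ contributes $a(e+e')$.
- At port $(j,\ell)$, add $\mathbf n$ if bit $\ell$ of the label is 0, and $-\mathbf n$ otherwise.

Then $\|\mathbf z\|_\infty\le q$. Also, $\langle\mathbf z,e\rangle$ is a ring's label number whenever $e$ is the direction of an edge of that ring at $p$. The anchor of $p$ is $2p$.

For an axis direction $e$ and $\theta\in\mathbb Z+\frac12$ with $|\theta|\le q$, define
$$P(p,e,\theta)=2p+(1+\eta\theta)e=P(p+e,-e,-\theta).$$
Its squared distance from $2p+\eta\mathbf z$ is $1+2\eta(\theta-\langle\mathbf z,e\rangle)+R$, where $0\le R\le5q^2\eta^2<\eta$. Since $|\theta-\langle\mathbf z,e\rangle|\ge\frac12$,
$$\text{the disk of $p$ with displacement $\mathbf z$ contains }P(p,e,\theta)\iff\langle\mathbf z,e\rangle>\theta. \tag{2}$$
Disks of sites other than $p$ and $p+e$ miss this point, since their centers are at distance at least $\sqrt5-3\eta q>1$.

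*Records.* Besides the anchors, there are two kinds of occupied points.

- For each ring edge $p\to p+e$ and each $\theta\in\{\frac32,\dots,q-\frac12\}$, put $h\tau$ records at the *link* $P(p,e,\theta)$. Suppose that one disk is chosen at each end, with label numbers $a$ at $p$ and $a'$ at $p+e$. By (2), this link is uncovered exactly when $a<\theta<a'$. So all links of the edge are covered exactly when $a'\le a$.
- For each port $p=(j,\ell)$, put $\tau$ records at the *input* $P(p,(-1)^{b_{j,\ell}}\mathbf n,\frac12)$, where $b$ is the message of the block. The points $p\pm\mathbf n$ have two odd coordinates and are not sites. By (2), the input is covered exactly by the disks of $p$ whose label has $\ell$-th bit $b_{j,\ell}$.

Over all blocks there are $k$ anchors, at most $(q-1)k$ links and at most $kh$ inputs. This gives at most $(q+1)kh\tau\le2qkh\tau$ records.

*Verification.* For (G1), extend each message to a codeword and label every ring accordingly. The corresponding disks cover all records. Flipping a message bit relocates one input.

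Call a ring *sound* for $S$ if all its sites are regular and all its links are covered. Label numbers cannot increase along a sound ring. Since the ring is a cycle, its label is constant. Let $x^g_j(S)$ be the label of coordinate ring $j$ in block $g$ if that ring is sound, and $\bot$ otherwise.

Suppose $S$ misses $n_0$ anchors, $n_1$ links and $n_2$ inputs, so that $u=h\tau(n_0+n_1)+\tau n_2$. At most $4n_0+n_1$ rings are unsound. A row ring crosses the rings of all its coordinates, so the ring of a violated row is unsound. Each wrong bit leaves an input uncovered. The total defect is therefore at most
$$D(4n_0+n_1)+n_2/h\le4Du/(h\tau),$$
which is (G2).

If a ring is sound for both $S$ and $S'$ but has different labels, then $S$ and $S'$ choose different disks at each of its $6N$ odd sites. These sites belong to no other ring. This proves (G3) with $\kappa=12N$. ∎

### 5.2 Unit balls in three dimensions

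**Lemma 3.** *Let $N$ be large and even, and let $\tau\ge1$ be an integer. Suppose $k\ge2^DN$ and $m\ge Dk$. Then there is a gadget of $m$ unit balls in $\mathbb R^3$ with $G=h=1$ and $\kappa=2$, in which every instance has at most $(D+2)k\tau$ records.*

*Proof.* Write each row of $Hx=0$ as at most $2^{D-1}$ clauses, each with at most $D$ literals. There is one site for each variable and one for each clause, so there are at most $2^DN$ sites.

Take $2N+1$ equally spaced horizontal unit vectors. Assign one vector $e_\ell$ to each literal $\ell$, giving complementary literals neighboring vectors. Call the remaining vector $e_0$.

*Variable sites.* Let $B_\ell$ be the unit ball centered at $(2-\mu)e_\ell$. Choose $\mu\in(0,\frac12)$ so small that every vector of our list other than $e_\ell$ lies outside $B_\ell$. The vector $e_\ell$ lies in the interior of $B_\ell$.

The site of a variable consists of the balls of its two literals. Its anchor is the outer of the two horizontal points at distance 1 from both centers. This point lies on the bisector of the two directions, so it is in no other ball $B_\ell$. The *input point* $(3-\mu)e_\ell$ lies in $B_\ell$ and in no other such ball.

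*Clause sites.* Let $\zeta>0$ be small, let $\eta=\zeta^2/5$, and let $\mathbf v$ be the vertical unit vector. Give the clauses $K$ distinct heights $y_K=\zeta,2\zeta,\dots$. The site of $K$ has one unit ball $A_{K,\ell}$ for each $\ell\in K$, centered at $y_K\mathbf v-\eta e_\ell$.

By continuity, there is $r\in(1-\eta,1+\eta)$ with $\|re+\eta e'\|=1$ for neighboring vectors $e,e'$. For $e$ in our list, put $P(K,e)=y_K\mathbf v+re$. Its incidences are as follows.

- It lies in $A_{K,\ell}$ exactly when $e\ne e_\ell$. Indeed, $r+\eta>1$, and $\|re+\eta e_\ell\|$ decreases as the angle between $e$ and $e_\ell$ grows.
- It lies in no ball of another clause, since the squared distance to such a center is at least $\zeta^2+(1-2\eta)^2>1$.
- For small enough $\zeta$, it lies in $B_\ell$ exactly when $e=e_\ell$, because $P(K,e)\to e$ as $\zeta\to0$.

The anchor of $K$ is $P(K,e_0)$. For large $N$, variable anchors and input points have norm above 2, so for small $\zeta$ they lie in no clause ball.

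*Records.* Put $\tau$ records at each *link* $P(K,e_\ell)$ with $\ell\in K$. For each $j\in J$, put $\tau$ records at the input point of the literal of $x_j$ made true by $b_j$. Including anchors, there are at most $(D+2)k\tau$ records.

*Verification.* Extend $b$ to a codeword. Choose $B_\ell$ for every true literal, and in each clause $K$ choose $A_{K,\ell}$ for one true literal $\ell$. This covers every record. Flipping a bit moves $\tau$ records, so (G1) holds.

Let $x_j(S)$ be the value chosen at variable site $j$ if that site is regular, and $\bot$ otherwise. Then (G3) holds with $\kappa=2$.

A violated row has a clause $K$ for which no $B_\ell$ with $\ell\in K$ is chosen. Either the site of $K$ is irregular, or it chooses a single ball $A_{K,\ell}$ and the link $P(K,e_\ell)$ is uncovered. With $n_0,n_1,n_2$ as before, the defect is at most $2Dn_0+n_1+n_2\le4Du/\tau$. This is (G2). ∎

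## 6 Putting It Together: The Lower Bounds

*Proof of Theorem 1.* Every gadget instance can be covered completely. If it has $n$ records, an algorithm with factor $1-\varepsilon$ and error $E$ leaves at most $\varepsilon n+E$ of them uncovered in expectation. Whenever Lemma 1 applies, we therefore have
$$E\ge\gamma GNh\tau-\varepsilon n. \tag{3}$$

For the plane, use Lemma 2. Assume $s\le2\alpha N^2$ and set $\tau=\lfloor2\alpha N^2/s\rfloor\ge\alpha N^2/s$. Then $s\tau<3\alpha N^2=\alpha\kappa N/4$, so Lemma 1 applies. Since $G\ge k/(36N^2)$, we have $n\le72qN^2Gh\tau$. If $\varepsilon\le\gamma/(144qN)$, then (3) gives
$$E\ge\frac\gamma2GNh\tau\ge\frac{\alpha\gamma}{72}\cdot\frac{kNh}{s}. \tag{4}$$

For part 1, let $N$ be the largest even integer with $18N^2\le k$, and let
$$h=\min\{6N,\lfloor\log_2(m/k)/(2D)\rfloor\}.$$
For part 2, let $h=1$, and let $N$ be the largest even integer with $18N^2\le k$ and $N\le\gamma/(144\cdot2^D\varepsilon)$. Then $N=\Theta(\min\{\sqrt k,1/\varepsilon\})$.

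In both parts, taking $C$ large and $c$ small ensures that $N$ is large, $h\ge1$, $m\ge q^2k$ and $s\le2\alpha N^2$. The claimed bounds follow from (4).

For part 3, use Lemma 3 with the largest even $N\le k/2^D$ and with $\tau=\lfloor\alpha N/(4s)\rfloor$. For small $c$ we have $\tau=\Omega(k/s)$, and $s\tau<\alpha\kappa N/4$. By (3),
$$E\ge(\gamma N-\varepsilon(D+2)k)\tau=\Omega(k^2/s).\qquad∎$$

## 7 Matching Algorithms

### 7.1 Stable selection

Let $\Gamma$ be a finite set of options with real scores $\phi_\sigma$, and let $\lambda>0$. *Selection at temperature $\lambda$* draws independent unit exponential variables $\xi_\sigma$ from the seed. It returns the option minimizing $\xi_\sigma e^{-\phi_\sigma/\lambda}$.

**Lemma 4.** *The expected selected score is at least $\max_\sigma\phi_\sigma-\lambda\log|\Gamma|$. If every score increases by an amount in $[0,1]$, the selected option changes with probability at most $1/\lambda$.*

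*Proof.* Option $\sigma$ wins with probability proportional to $w_\sigma=e^{\phi_\sigma/\lambda}$. The expected score plus $\lambda$ times the entropy of this distribution equals $\lambda\log\sum_\sigma w_\sigma$. This gives the first claim.

The new weights satisfy $w_\sigma\le w'_\sigma\le e^{1/\lambda}w_\sigma$. Option $\sigma$ wins both times with probability
$$\Big(\sum_{\sigma'}\max\{w_{\sigma'}/w_\sigma,\;w'_{\sigma'}/w'_\sigma\}\Big)^{-1}\ge e^{-1/\lambda}\frac{w_\sigma}{\sum_{\sigma'}w_{\sigma'}}.$$
Summing over $\sigma$, the winners agree with probability at least $e^{-1/\lambda}\ge1-1/\lambda$. ∎

For Theorem 2(3), select among all $k$-sets with scores $f_I$ and $\lambda=4k/s$. A move is a deletion followed by an insertion, so the sensitivity is at most $2\cdot2k/\lambda=s$. The error is at most $\lambda\log\binom mk\le4k^2\log(em/k)/s$.

### 7.2 A small family of separators

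Now let $d=2$. Discard records that lie in no disk. Replace each other record by a fixed *representative* point with the same incidence pattern. Enlarge the radii slightly, preserving these patterns, so that the disks are distinct and no representative lies on a boundary circle.

If disk $i$ has center $c_i$ and radius $\varrho_i$, put
$$L_i(x)=\|x-c_i\|^2-\varrho_i^2-\|x\|^2.$$
This function is affine, and $x\in F_i$ exactly when $L_i(x)\le-\|x\|^2$. For nonempty $R\subseteq[m]$, let $L_R=\min_{i\in R}L_i$.

Fix a triangle $T$ containing all disks in its interior. Consider the bisector lines $\{L_i=L_j\}$ and the three sidelines of $T$. Let $V$ be the set of their $O(m^4)$ crossing points. Move the representatives slightly, preserving their patterns, off all bisectors and all lines through two points of $V$. Fix an interior point $o$ of $T$ off these lines, such that no segment from $o$ to a representative meets $V$.

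Any set $Y$ of at most $3t$ segments with endpoints in $V$ divides the representatives $x$ into two classes, by the parity of the number of segments that $ox$ crosses. Let $\mathcal Q_t$ contain both classes for every such $Y$. Then $|\mathcal Q_t|=m^{O(t)}$.

Fix $\delta\in[0,1)$. For a large absolute constant $C_2$, let
$$t(r)=\lceil C_2\sqrt r\rceil\ \text{ if }\delta=0,\qquad t(r)=\lceil C_2\log(2r)/\delta\rceil\ \text{ if }\delta>0.$$
A *split of budget $r\ge1$* is a tuple $\sigma=(Q,B,r_1,r_2)$, with $Q\in\mathcal Q_{t(r)}$, $B\subseteq[m]$ and nonnegative integers $r_1,r_2$, such that
$$|B|\le t(r),\qquad r_1,r_2\le2r/3,\qquad|B|+r_1+r_2\le r.$$
There are $m^{O(t(r))}$ splits, and they do not depend on the instance. A split divides the records not covered by $B$ into $I_1$, those in $Q$, and $I_2$, the rest.

We use the following theorem of Lipton and Tarjan [1979]. The vertices of an $n$-vertex planar graph with nonnegative vertex weights can be partitioned into $A_1,X,A_2$ so that $|X|\le2\sqrt{2n}$, no edge joins $A_1$ to $A_2$, and each of $A_1,A_2$ has at most two thirds of the weight.

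**Lemma 5.** *For every $I$ and $r\ge1$, some split of budget $r$ satisfies*
$$f_I(B)+\mathrm{OPT}(I_1,r_1)+\mathrm{OPT}(I_2,r_2)\ge(1-\delta)\,\mathrm{OPT}(I,r).$$

*Proof.* Let $S$ be optimal, and assume that its value $W$ is positive. Give each covered record $x$ to the $i\in S$ minimizing $L_i(x)$; this disk contains $x$. The *load* of $i$ is the number of records given to it. Delete from $S$ all disks of load zero. The *cell*
$$K_i=\{x\in\operatorname{int}T:L_i(x)<L_j(x)\text{ for all }j\in S\setminus\{i\}\}$$
is open and convex, and it contains the records given to $i$.

*Choosing a subset.* Given a nonempty $R\subseteq S$, say that $i\in S$ *conflicts* with a point $y$ if $L_i(y)<L_R(y)$. If $\delta=0$, take $R=S$, so that there are no conflicts.

If $\delta>0$, form $R$ from $p=\lceil(C_1\log(2r)/\delta)^2\rceil$ independent samples drawn in proportion to load. Put $\nu=C_0\log(2r)/p$. Here $C_0$, and then $C_1$, are large absolute constants.

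For a fixed $y$, sort $S$ by $L_i(y)$. The disks conflicting with $y$ form a prefix that avoids $R$. If their load exceeds $\nu W$, then $R$ misses the shortest prefix of load above $\nu W$. This has probability at most $e^{-\nu p}=(2r)^{-C_0}$.

Only $O(r^4)$ points of $V$ are determined by bisectors of pairs in $S$ and sidelines of $T$. By a union bound, we can fix $R$ so that each of these points has conflict load at most $\nu W$.

*Separating.* The pieces on which $L_R$ is affine subdivide $T$ into convex polygons. They are the projections of the upper facets of a three-dimensional polytope with at most $|R|+4$ facets. So they meet face to face and have $O(|R|)$ edges in total.

Triangulate these polygons by diagonals. Each triangle $\Delta$ has its vertices among the $O(r^4)$ points above. It also has an *owner* $j\in R$ with $L_R=L_j$ on $\Delta$. If $K_i$ meets $\Delta$ and $i\ne j$, then the affine function $L_i-L_j$ is negative somewhere on $\Delta$. In that case $i$ conflicts with a vertex of $\Delta$.

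Let each $i\in S$ place unit weight on one triangle meeting $K_i$. Apply the separator theorem to the planar graph in which triangles are adjacent when they share an edge. We obtain $A_1,X,A_2$ with $|X|=O(\sqrt{|R|})$, so $|X|\le t(r)$ for large $C_2$.

Let $B$ be the set of owners of triangles in $X$. Let $Z$ be the set of disks that conflict with a vertex of a triangle in $X$. If $\delta=0$, then $Z$ is empty. Otherwise its load is at most
$$3|X|\nu W=O(C_0\log(2r)/\sqrt p)\,W\le\delta W.$$

For $i\in S\setminus(B\cup Z)$, the cell $K_i$ meets no triangle of $X$. Because $K_i$ is open and convex, the triangles that it meets form a connected subgraph. They therefore lie all in $A_1$ or all in $A_2$. This partitions $S\setminus(B\cup Z)$ into $S_1$ and $S_2$, each of size at most $2r/3$.

Let $Q$ consist of the representatives in triangles of $A_1$. Every edge between a triangle of $A_1$ and a triangle outside $A_1$ belongs to a triangle of $X$. There are at most $3|X|$ such edges, so $Q\in\mathcal Q_{t(r)}$.

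A record given to a disk of $S_1$ is covered by $B$ or belongs to $I_1$, and likewise for $S_2$ and $I_2$. Hence $(Q,B,|S_1|,|S_2|)$ is a split that loses at most the load of $Z$. ∎

### 7.3 The recursive algorithm

Define $\Phi(I,0)=0$. For $r\ge1$, let $\Phi(I,r)$ be the maximum, over splits $\sigma$ of budget $r$, of
$$\phi_\sigma(I)=f_I(B)+\Phi(I_1,r_1)+\Phi(I_2,r_2).$$
Starting from $k$, budgets are positive for at most $M=1+\lfloor\log_{3/2}k\rfloor$ levels. Lemma 5 therefore gives
$$\Phi(I,k)\ge(1-\delta)^M\,\mathrm{OPT}(I,k). \tag{5}$$
An inserted record is either covered by $B$ or belongs to exactly one of $I_1,I_2$. By induction on $r$, it increases each score $\phi_\sigma$ by 0 or 1.

Fix positive numbers $a_0,\dots,a_{M-1}$ with $\sum_j1/a_j\le1/8$.

> **Algorithm.** Start at depth 0 with instance $I$ and budget $k$. A call with budget 0 returns $\varnothing$. A call at depth $j$ with budget $r\ge1$ selects a split using the scores $\phi_\sigma$ at temperature $a_jr/s$. It returns the union of $B$ and the results of the calls on $(I_1,r_1)$ and $(I_2,r_2)$. Each position in the binary recursion tree has its own independent part of the seed. Finally, pad the result to size $k$ with the smallest unused indices.

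*Proof of Theorem 2, parts 1 and 2.*

*Sensitivity.* Compare the runs before and after inserting a record. As long as they select the same splits, at most one call at each depth receives different instances. If that call has depth $j$ and budget $r$, its split changes with probability at most $s/(a_jr)$ by Lemma 4. Such a change alters at most $2r$ output indices. The expected difference before padding is thus at most $\sum_j2s/a_j\le s/4$.

A move costs at most twice as much. Adding one index to a set of size below $k$ changes its padded version in at most two indices. By passing through the intersection of the two outputs, padding at most doubles their symmetric difference. The algorithm is therefore $s$-stable.

*Error.* Each call is credited with the records of its own instance covered by its set $B$, and no record is credited twice. By telescoping, $\Phi(I,k)$ minus the total credit is the sum, over all calls, of the best score minus the selected score.

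By Lemma 4, a call at depth $j$ with budget $r$ contributes $O(a_j\,r\,t(r)\log m/s)$ to this sum in expectation. The budgets at depth $j$ sum to at most $k$, and each is at most $(2/3)^jk$. The expected coverage is therefore at least
$$\Phi(I,k)-O\Big(\frac{k\log m}{s}\sum_{j<M}a_j\,t\big((2/3)^jk\big)\Big). \tag{6}$$

For part 1, take $\delta=0$ and $a_j=88(1.1)^j$. Since $1.1\sqrt{2/3}<1$, the sum in (6) is $O(\sqrt k)$.

For part 2, take $\delta=\varepsilon/M$ and $a_j=8M$. Then $(1-\delta)^M\ge1-\varepsilon$, and the sum is $O(M^3\log(2k)/\varepsilon)=O(\log^4(2k)/\varepsilon)$. In both cases (5) completes the proof. ∎

## 8 Limitations

The lower bounds concern factors close to 1, and the constants in them are not optimized. They do not show that the error of Haris et al. is optimal at factor $1-1/e$ on general set systems.

Corollary 1 is tight up to constants only in its stated range of $m$. The bounds for $\varepsilon>0$, for intervals and for balls leave logarithmic gaps. The candidate balls are fixed in advance, and we do not treat free placement.

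The planar algorithms examine $m^{O(\sqrt k)}$ splits at factor 1, and $m^{O(\log^3(2k)/\varepsilon)}$ splits at factor $1-\varepsilon$. We do not know whether the second guarantee can be achieved in polynomial time.

## 9 Conclusion

At factor 1, the price of stable coverage is governed by how much information a solution carries across a balanced separator. In the plane this is about $\sqrt k$ disk labels, which gives error about $k^{3/2}/s$. Allowing a relative loss $\varepsilon$ reduces it to about $1/\varepsilon$ labels. The ring construction shows that neither amount can be reduced beyond logarithmic factors. In three dimensions, unit balls already force the quadratic dependence on $k$.

## References

A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. *FOCS*, 2013.

A. Anshu, N. Breuckmann, and C. Nirkhe. NLTS Hamiltonians from good quantum codes. *STOC*, 2023.

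N. Baspin. On combinatorial structures in linear codes. Preprint, 2023.

M. de Berg and A. Sadhukhan. On stable approximation algorithms for geometric coverage problems. arXiv:2412.13357, 2024.

S. Bravyi, D. Poulin, and B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Physical Review Letters*, 104, 2010.

N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

T. Cesari and R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.

T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47, 2014.

S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. *ESA*, 2018.

N. Fleming and Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.

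T. Haris, F. Spaeh, N. Varma, and Y. Yoshida. Stable maximum coverage under a cardinality constraint. 2026.

S. Kumabe and Y. Yoshida. Average sensitivity of dynamic programming. *SODA*, 2022.

T.-C. Lin, A. Wills, and M.-H. Hsieh. Geometrically local quantum and classical codes from subdivision. Preprint, 2023.

R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36, 1979.

D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.

D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *ESA*, 2015.

D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality. *SoCG*, 2014.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

M. Pilipczuk, E. J. van Leeuwen, and A. Wiese. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. *ESA*, 2018.

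M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.

N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. arXiv:1904.03248, 2019.

Y. Yoshida and Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

## A Proof of Corollary 2

Theorem 1(2) rules out error 0 at sensitivity $c\min\{k,\varepsilon^{-2}\}$. This is the lower bound.

An exact algorithm has sensitivity at most $2k$. For the other upper bound, let $n$ count the records lying in some disk. If $n=0$, take the empty set and pad it. Otherwise draw $\theta\in[0,1)$ uniformly from the seed. Let $\hat n$ be the least number of the form $2^{i+\theta}$, $i\in\mathbb Z$, that is at least $n$. Put $r=\min\{k,\lfloor\hat n\rfloor\}$. Since $n\le\lfloor\hat n\rfloor<2n$,
$$\mathrm{OPT}(I,r)=\mathrm{OPT}(I,k)\ge\min\{k,n\}\ge r/2.$$

Run the algorithm of Theorem 2(2) with budget $r$, factor $1-\varepsilon/2$ and sensitivity $s_0=C_3\varepsilon^{-2}\log^4(2k)\log m$. Then pad to size $k$. For large $C_3$, the error is at most $\varepsilon r/4\le(\varepsilon/2)\mathrm{OPT}(I,k)$. The algorithm thus has factor $1-\varepsilon$ and error 0.

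For $n\ge1$, an insertion changes $r$ with probability at most $\log_2(1+1/n)\le2/n$. Before the final padding, both outputs have size at most $4n$. Changes of budget therefore add $O(1)$ to the sensitivity, as does the step from $n=0$ to $n=1$. The total sensitivity is $O(s_0)$. ∎

## B Intervals

**Proposition 1.** *For every layout of $m$ intervals and every $s>0$, there is an $s$-stable algorithm with factor 1 and error $O(k\log^2(2k)\log m/s)$. For $m\ge2k$ and $0<s\le k/2$, some layout of equal-length intervals forces error at least $k/(16s)$ at factor 1.*

*Proof.* For the upper bound, take an optimal solution in which no interval contains another, and sort it from left to right. Let $B$ consist of its median interval, and let $Q$ be the set of points to the left of that interval. This split loses nothing, and it belongs to a fixed family of $m^{O(1)}$ splits. Section 7.3 therefore applies with $\delta=0$, $t\equiv1$ and $a_j=8M$. Equation (6) gives the stated error.

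For the lower bound, use the intervals $[2i,2i+2]$ for $0\le i<2k$, together with $m-2k$ remote intervals. Let $\tau=\lfloor k/(2s)\rfloor\ge k/(4s)$. Place $\tau$ records at each of $2,4,\dots,4k-2$. Place $\tau$ more at $0$ in one instance and at $4k$ in the other.

Each instance has exactly one full cover by $k$ intervals, and the two covers are disjoint. Every other $k$-set misses at least $\tau$ records. If $E\le\tau/4$, each run returns its full cover with probability at least $3/4$. The two outputs then differ in at least $k$ indices in expectation. But the instances are $\tau$ moves apart and $s\tau\le k/2$, a contradiction. Hence $E>\tau/4\ge k/(16s)$. ∎
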